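# Stitch: Exact MAP Inference from Per-Partition Solvers under Noisy Evidence, up to a Sharp Cut Threshold

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Inference engines for Markov Logic Networks (MLNs) split a large ground network into partitions and search each one separately. When clauses are cut, the usual remedies either give up optimality or take time exponential in the size of the cut. We show that both losses can be avoided if the evidence is noisy and the cut is light. We assume that cut clauses are soft and that unit-clause weights are independent, with unimodal densities bounded by $\phi$. The *cut influence* $\rho$ is $\phi$ times the largest total weight of interactions leaving one partition.

For every fixed $\rho<1$, our algorithm Stitch finds the exact most likely world with high probability. It takes polynomial time plus polynomially many calls to an exact single-partition solver that accepts extra unit clauses. Partitions may have any size, any number of neighbors, and arbitrary hard or soft clauses inside. The constant 1 is optimal. For every bound above 1 and every efficiently samplable noise density with finite mean, approximate inference is intractable unless NP ⊆ BPP, even when each partition is a single atom.

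## 1. INTRODUCTION

Maximum a posteriori (MAP) inference in an MLN [17] asks for a truth assignment of least cost in a large weighted formula, the ground Markov Random Field (MRF). The Tuffy system of Niu, Ré, Doan, and Shavlik [14] showed how much is gained by splitting this formula. If the MRF has several components, the costs of searching them separately add up, while a search over the whole formula can be exponentially slower.

Many MRFs are connected, and Niu et al. argued that the gain should survive when the connections are weak. They considered two ways to handle the cut. Enumerating its assignments is exact, but their cuts have thousands of clauses. Gauss-Seidel iteration re-solves one partition at a time; it is cheap, but it can stop at a wrong answer. In their experiments, cutting helped on some datasets and hurt on others. They gave a rough formula for this tradeoff and suggested refining it using connectivity and the influence of atoms [14, §3.4 and App. B.8].

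We ask how weak a cut must be for a single-partition solver to suffice for exact inference. In the worst case no cut is weak enough: put each atom of an NP-hard instance in its own partition and scale all weights down. That instance relies on finely balanced evidence. We therefore let an adversary choose the clauses and the partitioning, and give the unit weights a bounded density, as one would expect of confidence scores from an extractor.

In this model the answer is a sharp threshold. For example, let the noise be Gaussian with standard deviation $\sigma$, and let cut clauses be soft and binary. If the cut clauses at each partition weigh at most $0.99\sqrt{2\pi}\,\sigma$ in total, then polynomially many solver calls give the exact optimum with high probability. With $1.01$ in place of $0.99$, no polynomial-time method does so unless NP ⊆ BPP. The threshold does not depend on the size or content of the partitions.

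*Related Work.* The closest prior result is due to Gamarnik, Goldberg, and Weber [7]. They use correlation decay to approximate the optimum of pairwise, bounded-degree networks with random costs. Helmuth et al. [9] give counting and sampling algorithms for Ising models on sparse graphs with sufficiently strong random fields. These results place conditions on all interactions, and they do not locate a computational threshold. We constrain only the cut, compute the exact optimum, and prove a matching lower bound. Appendix C covers further work and credits the tools we use.

*Contributions and Outline.* Our results, all in the noise model of Section 2.2, are the following.

- In Section 3.1, we reduce each partition to a list of expected length at most $\exp(2\rho)$ that contains its optimal state. We show how to compute the list with the solver.
- In Section 3.2, we prove that the difference between two optima is spanned by a tree of cut edges. This tree contains any given rooted tree with probability at most the product of that tree's edge influences. For $\rho<1$, changes therefore stay small.
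- In Section 3.3, we merge the lists into the exact optimum in polynomial time, for every fixed $\rho<1$.
- In Section 4, we prove hardness above $\rho=1$.

The results are theoretical. The exponent of our polynomial is large, and we report no experiments.

## 2. PRELIMINARIES

We describe partitioned MRFs, then the noise, and then the inference task.

### 2.1 Partitioned MRFs

A set $V$ of $n$ atoms is divided into partitions $Q_1,\dots,Q_N$. A *world* is a vector $x\in\{0,1\}^V$, and its restriction $x_Q$ is a *state* of $Q$. Up to an additive constant, the cost of a world is

$$\mathrm{cost}(x)=\sum_Q F_Q(x_Q)+f(x)+\sum_{v\in V}h_vx_v .$$

The function $F_Q$ accounts for the clauses inside $Q$. It is arbitrary and may take the value $+\infty$. The function $f$ is the total absolute weight of the violated *cut clauses*, which are those that meet several partitions. Cut clauses have finite weights $w_c$ and any length. The *field* $h_v$ accounts for the soft unit clauses on $v$. A world of finite cost is *feasible*.

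We write $x\oplus X$ for $x$ with the atoms in $X$ flipped, and $x\oplus x'$ for the set of atoms on which $x$ and $x'$ differ. For atoms $u,v$ in different partitions, let

$$A_{uv}=\sum_{c\,\ni\, u,v}|w_c| .$$

Within a partition, let $A_{uv}=0$. A pair with $A_{uv}>0$ is a *cut edge*. Put $A(X,Y)=\sum_{u\in X,v\in Y}A_{uv}$, $\delta_u=A(\{u\},V)$, and $\delta(X)=\sum_{u\in X}\delta_u$.

If no partition meets both $X$ and $Y$, and the four worlds below are feasible, then

$$|\mathrm{cost}(x\oplus X\oplus Y)-\mathrm{cost}(x\oplus X)-\mathrm{cost}(x\oplus Y)+\mathrm{cost}(x)|\le A(X,Y).\tag{1}$$

Indeed, only $f$ contributes to the left side. For single atoms the bound holds clause by clause, and the general case follows by telescoping.

### 2.2 Noisy Evidence

The clauses and the partitioning are fixed. The fields $h_v$ are independent, and each has a unimodal density $p_v\le\phi$. The densities may differ from atom to atom. For arbitrary means with Gaussian noise, $\phi=1/(\sqrt{2\pi}\,\sigma)$. Define

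$$\rho_Q=\phi\,\delta(Q),\qquad \rho=\max_Q\rho_Q .$$

We call $\rho$ the *cut influence*. When $\rho<1$, we write $\chi=1/(1-\rho)$.

With probability one, all feasible worlds have distinct costs, and we restrict attention to this event. Atoms that occur in no cut clause need no noise, since they can be minimized out of $F_Q$.

### 2.3 Inference

*The Solver.* Fix a feasible world $x^0$ that does not depend on $h$. Let $E_Q(b)$ be the cost of the world that equals $b$ on $Q$ and $x^0$ elsewhere. A *solver call* specifies a partition $Q$, a vector $t\in\mathbb R^Q$, and *pins* that fix some atoms of $Q$. It returns a minimizer of $E_Q(b)+t\cdot b$ subject to the pins, or reports that no feasible state exists. This is exact MAP inference on one partition with extra unit clauses.

*Problem Description.* Given the MRF, the partitioning, $\phi$, and the realized fields, we want the least-cost world $x^*$. As is usual in smoothed analysis, our upper bounds count operations on real numbers. Probabilities are over the fields and the algorithm's coins.

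## 3. THE STITCH ALGORITHM

Stitch has two phases. It first processes every partition independently to obtain a short list of states (Section 3.1). It then merges the lists without calling the solver again (Section 3.3). Section 3.2 explains why merging needs only small changes.

### 3.1 Reducing a Partition to a Short List

**Example 1.** Two large partitions are joined by $M$ binary clauses of weight $w>0$ on disjoint pairs of atoms. Conditioning on the cut creates $2^M$ cases. However, the cut changes the field of an atom by at most $w$, so most of these cases should have the same solution.

Call a state $b$ of $Q$ a *candidate* if

$$E_Q(b)\le E_Q(b')+\delta(b\oplus b')\quad\text{for all states } b'.\tag{2}$$

**THEOREM 3.1.** *The following hold for every value of $\rho$.*

*(a) Every state of $Q$ that is optimal against some feasible assignment to the other partitions is a candidate.*

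*(b) The expected number of candidates of $Q$ is at most $\exp(2\rho_Q)$.*

*(c) A randomized algorithm lists exactly the candidates of all partitions with probability at least $1-\varepsilon$. Its expected number of operations and solver calls is at most $(\rho n+2)^{4\rho+9}\,n^{O(1)}\log(2/\varepsilon)$.*

We prove this in Appendix A.1. The lists of different partitions are independent. In Example 1, the expected number of combinations to examine is therefore at most $\exp(4\phi Mw)$, which depends only on the total weight of the cut. With many partitions, the number of combinations is still exponential in $N$, and we need more structure.

### 3.2 Bounding How Far a Change Spreads

Declare some partitions to be *roots*. Let $\Omega$ and $\Omega'$ be nonempty sets of feasible worlds, each defined by constraints that involve only root atoms and do not depend on $h$. Let $x$ and $x'$ be their optima, and let $D=x\oplus x'$.

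Contract each partition to a vertex, and identify all roots. A *rooted tree* is a set of cut edges that becomes a tree containing the root vertex.

**THEOREM 3.2.** *For almost every $h$ one can choose a rooted tree $T$ such that:*

- *the edges of $T$ join atoms of $D$;*
- *the non-root vertices of $T$ are exactly the non-root partitions that meet $D$; and*
- *for every fixed rooted tree $R$,*

$$\Pr[R\subseteq T]\le\prod_{e\in R}\phi A_e .$$

The bound is the same as if cut edges were present independently with probabilities $\phi A_e$. It has no factor for the number of states of a partition, nor for the directions in which atoms flip.

The proof (Appendix A.2) rests on two facts. First, optimality of $x$ and $x'$ yields a flow on the cut edges, and $T$ is the set of unsaturated edges of an extreme such flow. Second, $\mathrm{cost}(x)+\mathrm{cost}(x')$ contains $h_u$ exactly once whenever $x_u\ne x'_u$. Hence the best pair that differs on a given set of atoms does not depend on the fields of those atoms.

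We apply the theorem by releasing partitions one at a time. Let $\Omega_i$ be the set of feasible worlds that agree with $x^0$ on $Q_{i+1},\dots,Q_N$, and let $y^i$ be its optimum. Thus $y^0=x^0$ and $y^N=x^*$.

**COROLLARY 3.3.** *Let $\rho<1$.*

*(a) For every $i$ and every integer $r\ge1$, the probability that $y^{i-1}$ and $y^i$ differ on more than $6\chi^2r$ partitions is at most $\exp(-r)$.*

*(b) Optimize over a fixed union $W$ of partitions, holding the other atoms at $x^0$. Let $Q\subseteq W$ be at distance $d$ from the complement of $W$ in the graph of partitions. The result differs from $x^*$ on $Q$ with probability at most $\rho^d$.*

The proof is in Appendix A.3. Part (b) quantifies the tradeoff between memory and quality: each extra layer of partitions loaded around $Q$ multiplies the error bound by $\rho$.

### 3.3 Merging the Lists

**Example 2.** Take $M$ pairs of atoms, with each atom in its own partition. Two clauses of weight $w<1/2$ charge a pair $u,v$ for disagreeing, and the fields are uniform on $[-1/2,1/2]$. Then $\rho=2w<1$. With probability $2w^2$ we have $h_u,h_v>-w$ and $h_u+h_v<0$. In that case Gauss-Seidel never leaves the state $00$, although $11$ is better. Started from the all-false world, it finds $x^*$ with probability at most $(1-2w^2)^M$.

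Several partitions must therefore be changed together. By Corollary 3.3(a), changing $O(\chi^2\log n)$ of them suffices, with high probability, to pass from $y^{i-1}$ to $y^i$. Trying all connected sets of this size takes superpolynomial time when partitions have many neighbors. Stitch instead assembles changes by a randomized version of Kruskal's algorithm. It keeps a partial change only if its pieces are cheap relative to the cut edges that join them (Appendix A.4).

**THEOREM 3.4.** *Suppose $\rho<1$, and let $\varepsilon\in(0,1/2)$. Stitch returns $x^*$ with probability at least $1-\varepsilon$. It makes $(n/\varepsilon)^{O(1)}$ solver calls, and $(n/\varepsilon)^{O(\chi^2)}$ other operations and cost evaluations. The constants in the $O(\cdot)$ notation are absolute.*

The proof is in Appendix A.5. For example, the total time is polynomial for fixed $\rho<1$ if each partition has bounded treewidth, is submodular, or has a polynomial-size list of feasible states. The last case covers variables with arbitrarily many labels, encoded by hard key constraints.

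## 4. SHARPNESS OF THE THRESHOLD

Theorem 3.4 cannot be extended past $\rho=1$, even when the solver is trivial. Consider the MLN with query predicate `on`, evidence predicates `same` and `rival`, and the rules

$$\texttt{on}(x),\texttt{same}(x,y)\Rightarrow\texttt{on}(y),\qquad \texttt{on}(x),\texttt{rival}(x,y)\Rightarrow\neg\texttt{on}(y).$$

**THEOREM 4.1.** *Let $p$ be a density with finite mean and essential supremum $\phi<\infty$ that can be sampled in polynomial time. Let $\rho_0>1$. There are weights for the two rules, constants $\mu_0$ and $\varepsilon_0>0$, and a family of evidence databases with the following properties.*

*(a) The ground MRFs have bounded degree. With one atom per partition, they have $\rho\le\rho_0$.*

*(b) Let the values $h_v-\mu_0$ be independent with density $p$. Unless NP ⊆ BPP, no randomized polynomial-time algorithm finds, on every member of the family and with probability at least $1/2$, a world of cost at most $\mathrm{cost}(x^*)+\varepsilon_0n$.*

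The proof (Appendix B) is a reduction from Max-Cut. Above the threshold, a large group of weakly linked atoms has two competing states despite the noise, so it can store one bit.

## 5. CONCLUSION

We studied when a solver for single partitions suffices for exact MAP inference in a connected MRF. With soft cut clauses and independent unimodal noise on the evidence, it suffices for every fixed cut influence below one. Above one it does not suffice in general, unless NP ⊆ BPP, although particular instances may still be easy. We leave open the case $\rho=1$, a version with a practical exponent, and the corresponding question for marginal inference.

# APPENDIX

## A. MATERIAL FOR THE ALGORITHM

### A.1 Theorem 3.1

We fix $Q$ and write $E$ for $E_Q$.

**PROOF OF (a).** Let $b$ be optimal against an outside assignment that differs from $x^0$ on the set $Y$. For feasible $b'$, inequality (1) with $X=b\oplus b'$ gives $E(b)-E(b')\le A(X,Y)\le\delta(X)$. □

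**PROOF OF (b).** As a function of $b'$, the quantity $\delta(b\oplus b')$ equals $\sum_u\delta_u(1-2b_u)b'_u$ plus a constant. So $b$ is a candidate exactly when it minimizes $E$ after each $h_u$ is replaced by $h_u+\delta_u(1-2b_u)$. In particular, one solver call tests (2).

Let $C_b\subseteq\mathbb R^Q$ be the set of field vectors for which $b$ minimizes $E$. These sets overlap only in null sets. The expected number of candidates is therefore

$$\sum_b\int_{C_b}\prod_{u\in Q} p_u\big(t_u-\delta_u(1-2b_u)\big)\,dt\ \le\ \prod_{u\in Q}\int_{\mathbb R}\max\{p_u(t-\delta_u),\,p_u(t+\delta_u)\}\,dt .$$

Let $m$ be a mode of $p_u$. By unimodality, the range $t<m-\delta_u$ contributes $\Pr[h_u<m]$ to the last integral, and the range $t>m+\delta_u$ contributes $\Pr[h_u>m]$. The remaining range contributes at most $2\phi\delta_u$. The product is thus at most $\prod_u(1+2\phi\delta_u)\le\exp(2\rho_Q)$. □

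We also need a pinned variant. Let $\mathcal C(u,\sigma)$ be the set of feasible states $b$ with $b_u=\sigma$ that satisfy (2) for all $b'$ with $b'_u=\sigma$. It contains every candidate with $b_u=\sigma$, and it depends only on the fields of $Q\setminus\{u\}$. Applying (b) with the pin as a hard clause gives

$$\mathbf E\,|\mathcal C(u,\sigma)|\le\exp(2\rho).\tag{3}$$

**PROOF OF (c).** Let $\eta=1/(\phi n)$. For a sequence $\pi$ of pins, let $a_\pi$ minimize $E$ subject to $\pi$.

---

**Algorithm 1** Listing Candidates

For each budget $r_0\in\{\eta,2\eta,\dots\}$ with $r_0\le\delta(Q)+2\eta$, run Visit($\emptyset$).

Visit($\pi$):

1. Compute $a_\pi$, and return if it does not exist.
2. Let $r=r_0-(E(a_\pi)-E(a_\emptyset))$, and return if $r<\eta$.
3. Record $a_\pi$.
4. For each unpinned $u\in Q$, independently with probability $\min\{1,\,2(\delta_u+2\eta)/r\}$, visit the extension of $\pi$ that pins $u$ to the opposite of its value in $a_\pi$.

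---

*Every candidate is recorded with probability at least $1/2$.* Let $b$ be a candidate. By (2), $0\le E(b)-E(a_\emptyset)\le\delta(Q)$. So some budget satisfies
$$r_0-(E(b)-E(a_\emptyset))\in[\eta,2\eta].$$
We show that, with this budget, Visit($\pi$) records $b$ with probability at least $1/2$ whenever $\pi$ agrees with $b$. The proof is by downward induction on the length of $\pi$.

Since $E(a_\pi)\le E(b)$, we have $r\ge\eta$. If $a_\pi=b$, we are done. Otherwise (2) gives

$$r\le2\eta+\delta(a_\pi\oplus b)\le\sum_{u\in a_\pi\oplus b}(\delta_u+2\eta).$$

Each $u\in a_\pi\oplus b$ gives an extension that agrees with $b$. If one of these is visited with probability 1, the induction hypothesis applies directly. If not, their probabilities sum to at least 2. They then all fail to record $b$ with probability at most $\exp(-1)<1/2$.

*Few visits reach Step 3.* Fix a budget and a sequence of pins $u_1=\sigma_1,\dots,u_j=\sigma_j$. With the first $l-1$ pins in force, let $m_l$ be the minimum of $E$ when $u_l=\sigma_l$, minus its minimum when $u_l\ne\sigma_l$. If either minimum is infinite, the sequence never reaches Step 3. Otherwise $m_l$ is $\pm h_{u_l}$ plus a function of the fields other than $h_{u_1},\dots,h_{u_l}$. This system is triangular, so $(m_1,\dots,m_j)$ has density at most $\phi^j$.

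If the sequence reaches Step 3, the values of $r$ along the way are $r_l=r_0-m_1-\dots-m_l$, and $r_0\ge r_1\ge\dots\ge r_j\ge\eta$. The probability that this happens is at most

$$\phi^j\prod_{l=1}^j 2(\delta_{u_l}+2\eta)\int_{r_0\ge r_1\ge\dots\ge r_j\ge\eta}\frac{dr_1\cdots dr_j}{r_0r_1\cdots r_{j-1}} .$$

Replacing $r_0$ by $r_j$ in the denominator bounds the integral by $\Lambda^j/j!$, where $\Lambda=\ln(r_0/\eta)\le\ln(\rho n+2)$. Also $\phi\sum_{u\in Q}(\delta_u+2\eta)\le\rho+2$. Summing over atoms, pin values, and $j$, the expected number of visits that reach Step 3 is at most

$$\sum_{j\ge0}\frac{(4(\rho+2)\Lambda)^j}{j!}\le(\rho n+2)^{4\rho+8}.$$

Each such visit starts at most $n$ others, and there are at most $\rho n+2$ budgets. The partitions have at most $2^n$ states in total. So it suffices to run Algorithm 1 on each partition $n+\lceil\log_2(1/\varepsilon)\rceil$ times and keep the recorded states that satisfy (2). □

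### A.2 Theorem 3.2

**PROOF.** Let $\Gamma$ be the multigraph whose vertices are the root and the non-root partitions that meet $D$. Its edges are the cut edges inside $D$ that join different vertices. For a vertex set $S$, let $D_S$ be the part of $D$ that lies in $S$, and let $\bar S$ be the complement of $S$. Define

$$\mathrm{cap}(S)=A(D_S,D_{\bar S}),\qquad g(S)=\mathrm{cost}(x\oplus D_S)-\mathrm{cost}(x).$$

All these worlds are feasible, because each partition is in its state from $x$ or its state from $x'$.

*Step 1: Optimality gives a flow.* Extend $g$ multilinearly to the unit cube. For each vertex $Q$, let

$$z_Q=\int_0^1\partial_Qg(t\mathbf 1)\,dt,$$

and write $z(S)=\sum_{Q\in S}z_Q$. By (1), the mixed partial derivative of $g$ in two vertices is bounded in absolute value by the total weight of the edges between them. Since $g(S)=\int_0^1\sum_{Q\in S}\partial_Qg(t\mathbf 1_S)\,dt$, we obtain

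$$|g(S)-z(S)|\le\int_0^1t\cdot\mathrm{cap}(S)\,dt=\tfrac12\mathrm{cap}(S).\tag{4}$$

Suppose $S$ avoids the root. Then $x\oplus D_S\in\Omega$, so $g(S)\ge0$. Also $x\oplus D_{\bar S}=x'\oplus D_S\in\Omega'$, so $g(\bar S)\ge g(S\cup\bar S)=z(S)+z(\bar S)$. Applying (4) to $S$ and to $\bar S$ gives

$$|z(S)|\le\tfrac12\mathrm{cap}(S),\qquad\text{and hence}\qquad 0\le g(S)\le\mathrm{cap}(S).\tag{5}$$

Fix in advance an orientation and an ordering of all cut edges. Call a flow $\psi$ on $\Gamma$ *valid* if $|\psi_e|\le A_e/2$ on every edge and its net outflow at each non-root vertex $Q$ is $z_Q$. By Gale's theorem [6], a valid flow exists if and only if the first inequality of (5) holds for every $S$ that avoids the root.

*Step 2: The tree.* Let $\psi$ be the lexicographically least valid flow. Let $T$ consist of the edges with $|\psi_e|<A_e/2$.

The set $T$ has no cycle. Otherwise we could push a little flow around the cycle in either direction, and one direction would decrease $\psi$ lexicographically.

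Suppose $T$ does not connect all vertices of $\Gamma$. Then some nonempty $S$ avoids the root and has only saturated boundary edges. So $z(S)$ lies in a finite set determined by $(x,x',S)$. For each fixed triple $(x,x',S)$, the value $z(S)$ is a non-constant affine function of $h$. There are finitely many triples, so this case has probability zero. Hence $T$ is almost surely a spanning tree of $\Gamma$.

*Step 3: The pair $(x,x')$ is determined.* Fix a rooted tree $R$. For each non-root vertex $Q$ of $R$, let $u_Q\in Q$ be the endpoint of the edge from $Q$ to its parent. Let $J$ be the set of these atoms. Fix all fields outside $J$. Let $H\subseteq\mathbb R^J$ be the set of values of $h_J$ for which feasible worlds have distinct costs and $R\subseteq T$. It suffices to show that $H$ has volume at most $\prod_{e\in R}A_e$.

Consider the problem

$$\min\{\mathrm{cost}(a)+\mathrm{cost}(a')\ :\ a\in\Omega,\ a'\in\Omega',\ a_u\ne a'_u\text{ for all }u\in J\}.$$

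The fields in $J$ contribute $\sum_{u\in J}h_u$ to every allowed pair, so the set of minimizers does not depend on $h_J$. If $h_J\in H$, then $J\subseteq D$, and $(x,x')$ is the unique minimizer. Thus $x$, $x'$, and $\Gamma$ are the same throughout $H$. It follows that, on $H$, we have $z_Q=\pm h_{u_Q}+\text{const}$ for the non-root vertices of $R$, while $z_Q$ is constant for vertices outside $R$.

*Step 4: The flow outside $R$ is determined.* Let $\psi$ and $\psi'$ be the flows chosen at two points of $H$. Define $\kappa=\psi'-\psi$ on the edges outside $R$. By Step 3, $\kappa$ has zero net outflow at every vertex outside $R$. Since $R$ is connected, we can define $\kappa$ on $R$ so that it becomes a circulation.

For small $\theta>0$, the flow $\psi+\theta\kappa$ is valid at the first point. Indeed, outside $R$ it is a convex combination of $\psi$ and $\psi'$, and the edges of $R$ are unsaturated. In the same way, $\psi'-\theta\kappa$ is valid at the second point. If $\kappa\ne0$, one of these two flows contradicts lexicographic minimality. So $\psi$ and $\psi'$ agree outside $R$.

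*Step 5: The volume.* Let $B$ be the signed incidence matrix of $R$ with the root row deleted. By Steps 3 and 4, on $H$ we have $(\pm h_{u_Q})_Q=B\psi_R+\text{const}$, with fixed signs. The vector $\psi_R$ lies in a box of volume $\prod_{e\in R}A_e$, and $|\det B|=1$ because $R$ is a tree. This gives the required bound on the volume of $H$. □

### A.3 Corollary 3.3

**PROOF OF (a).** Apply Theorem 3.2 to $\Omega_{i-1}$ and $\Omega_i$, with roots $Q_i,\dots,Q_N$. The only root that can meet $D$ is $Q_i$, so we may regard $T$ as a tree of partitions rooted at $Q_i$. Let $Y$ be its number of vertices.

An $r$-tuple of vertices of $T$ determines $r$ paths. The $j$-th path, possibly of length zero, leads to the $j$-th vertex from the union of the root and the earlier paths. The paths determine the tuple, and their union is a rooted subtree of $T$. Give a path the weight $\prod_e\phi A_e$. The paths of length $\ell$ that start at a given partition have total weight at most $\rho^\ell$. Theorem 3.2 therefore gives

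$$\mathbf E\,Y^r\le\sum_{\ell_1,\dots,\ell_r\ge0}\ \prod_{j=1}^r(1+\ell_1+\dots+\ell_{j-1})\,\rho^{\ell_j}\le\chi^r\,\mathbf E(1+L_1+\dots+L_{r-1})^r ,$$

where the $L_j$ are independent and $\Pr[L_j=\ell]=(1-\rho)\rho^\ell$.

Since $\Pr[L_j\ge t]\le\exp(-t/\chi)$, each $L_j$ is stochastically dominated by $\chi$ times a standard exponential variable. A sum of $r-1$ independent standard exponentials has $r$-th moment $(r-1)r\cdots(2r-2)\le(2r-2)^r$. By Minkowski's inequality, $\mathbf E\,Y^r\le(2\chi^2r)^r$. Markov's inequality now gives $\Pr[Y>6\chi^2r]\le3^{-r}$. □

**PROOF OF (b).** Take the partitions outside $W$ as roots. Let $\Omega$ fix them to $x^0$, and let $\Omega'$ leave them free. If the two optima differ on $Q$, then $T$ contains a path from $Q$ to the root. Consider a walk that moves from partition $P$ to partition $P'$ with probability $\phi A(P,P')$ and otherwise stops. The total weight of these paths is at most the probability that the walk, started at $Q$, leaves $W$. To do so it must survive $d$ steps, which has probability at most $\rho^d$. □

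### A.4 The Merging Algorithm

Let $k\ge1$ be an integer parameter. Give each cut edge $e$ the *time* $t_e=\xi_e/A_e$, where the $\xi_e$ are independent standard exponential variables.

In stage $i$ we hold a world $y\in\Omega_{i-1}$. A *move* is a nonempty set $X\subseteq Q_1\cup\dots\cup Q_i$ such that $y\oplus X$ is a candidate on each partition that meets $X$. Its *size* is the number of these partitions. Let $\Gamma(X)$ be the multigraph on these partitions formed by the cut edges inside $X$. For a spanning tree $R$ of $\Gamma(X)$, put $A(R)=\prod_{e\in R}A_e$, and let $\tau(X)=\sum_RA(R)$. By the matrix-tree theorem, $\tau(X)$ is a determinant.

If $\Gamma(X)$ is connected, run Kruskal's algorithm on it in order of increasing time. Each step merges two *clusters* of partitions, which we call its *sides*. For a cluster $S$, let $X_S$ be the part of $X$ in $S$, and put
$$g(S)=\mathrm{cost}(y\oplus X_S)-\mathrm{cost}(y).$$
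The *level* of a merge at time $t$ is the least integer $\ell\ge0$ such that some side $S$ not containing $Q_i$ has $g(S)\le2^\ell/t$.

A move is *admissible* if its size is at most $k$, its graph is connected, and the times $t_j$ and levels $\ell_j$ of its merges satisfy

$$\text{(i)}\ \ \prod_j\frac1{t_j}\le2^{9k}\,\tau(X),\qquad\qquad\text{(ii)}\ \ \sum_j\ell_j\le14k .$$

---

**Algorithm 2** Merging Candidate Lists

Set $y=x^0$. For $i=1,\dots,N$:

1. Let $\mathcal L$ be the set of moves of size one.
2. While two moves in $\mathcal L$ meet disjoint sets of partitions and have an admissible union that is not in $\mathcal L$, add that union to $\mathcal L$.
3. Replace $y$ by the cheapest of $y$ and the worlds $y\oplus X$ with $X\in\mathcal L$.

---

Both lemmas below concern stage $i$ started from $y=y^{i-1}$.

**LEMMA A.1.** *Fix $h$ outside a null set. Suppose that $D=y^{i-1}\oplus y^i$ is nonempty and meets at most $k$ partitions. Then $D$ enters $\mathcal L$ with probability at least $1-2\exp(-k)$ over the times.*

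**PROOF.** By Theorem 3.1(a), $D$ is a move. It meets $Q_i$, since otherwise $y^i\in\Omega_{i-1}$ and $D$ would be empty. Its graph is connected by Theorem 3.2.

Run Kruskal's algorithm on $\Gamma(D)$. For each cluster $S$, the run on $\Gamma(D_S)$ consists of exactly the merges inside $S$. So it suffices to prove (ii) for $D$, and (i) for every $D_S$ whose graph is connected. All clusters are then admissible, and Step 2 builds $D$.

*Condition (i).* Let $\Gamma(D_S)$ be connected. Let $M=\sum_eA_eb_eb_e^{\top}$ be its Laplacian with one row and column deleted, where the $b_e$ are incidence vectors. Then $\det M=\tau(D_S)$. Put $c_e=\sqrt{A_e}\,M^{-1/2}b_e$ and $q_e=\|c_e\|^2$. Taking traces gives $\sum_eq_e=|S|-1<k$. For every spanning tree $R$, Hadamard's inequality gives

$$A(R)/\tau(D_S)=\det\big((c_e)_{e\in R}\big)^2\le\prod_{e\in R}q_e .$$

Applying this to Kruskal's tree, we get

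$$\prod_j\frac1{t_j}\le\tau(D_S)\prod_e\max\{1,\,q_e/\xi_e\}.$$

Moreover,
$$\mathbf E\max\{1,q_e/\xi_e\}^{1/2}\le1+\int_0^{q_e}\big(\sqrt{q_e/s}-1\big)\,ds=1+q_e.$$
By Markov's inequality, (i) fails for $D_S$ with probability at most $\exp(k)\,2^{-9k/2}\le\exp(-2k)$. There are at most $2^k$ sets $S$, so (i) fails for some $S$ with probability at most $\exp(-k)$.

*Condition (ii).* For each cluster $S$ other than the final one, let $t(S)$ be the time at which it is merged. Let $\lambda_S$ be $\mathrm{cap}(S)$ times the lifetime of $S$, with cap computed in $\Gamma(D)$. Put $s(S)=1+t(S)\,\mathrm{cap}(S)$. By (5), the level of a merge is at most $1+\log_2s(S)$ for each side $S$ that avoids $Q_i$.

Suppose $S$ and $S'$ merge into a non-final cluster $P$. Since $\mathrm{cap}(P)\le\mathrm{cap}(S)+\mathrm{cap}(S')$, we have $s(P)\le s(S)+s(S')+\lambda_P$. Hence

$$s(P)\min\{s(S),s(S')\}\le2(1+\lambda_P)\,s(S)\,s(S').$$

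A single partition has $s(S)=1+\lambda_S$. By induction, every non-final cluster $P$ satisfies

$$s(P)\prod_{\text{merges inside }P}\min\{s(S),s(S')\}\le2^{|P|-1}\prod_{\text{clusters }S\subseteq P}(1+\lambda_S).$$

Multiply this over the maximal clusters $P$ that avoid $Q_i$. Every merge either lies inside one of them or joins one of them to the cluster of $Q_i$. Therefore

$$\sum_j\ell_j\le2k+\frac1{\ln2}\sum_S\lambda_S .$$

At each moment, merges occur at a rate equal to the total weight of the edges between clusters. This rate is half the sum of the capacities of the current clusters. So $G=\frac12\sum_S\lambda_S$ is a sum of fewer than $k$ independent standard exponentials, and

$$\Pr[G>4k]\le\mathbf E\exp(G/2-2k)\le2^k\exp(-2k)\le\exp(-k).$$

If $G\le4k$, then $\sum_j\ell_j\le(2+8/\ln2)\,k\le14k$. □

**LEMMA A.2.** *If $\rho<1$, the expected number of admissible moves is at most $n\,2^{45k}$.*

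**PROOF.** Fix the times. By Theorem 3.1(b), moves of size one contribute at most $N\exp(2\rho)$. Now fix a size $m$ with $2\le m\le k$.

For each merge $j$ of an admissible move, select a side $S_j$ that attains its level. Since $y$ is optimal in $\Omega_{i-1}$ and $S_j$ avoids $Q_i$,

$$0\le g(S_j)\le2^{\ell_j}/t_j\qquad(j=1,\dots,m-1).\tag{6}$$

Let a single partition be its own *representative*, and let a merged cluster inherit the representative of its unselected side. Call the representative of the final cluster the *anchor*. The anchor lies in no $S_j$. Every other partition of the move represents exactly one $S_j$, and the remaining members of that $S_j$ represent sides selected earlier.

Distribute the unit count of each admissible move $X$ over the spanning trees $R$ of $\Gamma(X)$, giving $R$ the share $A(R)/\tau(X)$. Root each tree at the anchor. We bound the expected total share received by one fixed rooted tree $R$ on $m$ partitions.

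Define $u_Q$ and $J$ from $R$ as in Step 3 of Appendix A.2, and fix the fields outside $J$. A move that gives $R$ a share flips every atom of $J$. It is described by the following choices, whose ranges do not depend on $h_J$.

- The values $y_J$, in $2^{m-1}$ ways. They determine $y$, because the optimum of $\Omega_{i-1}$ with $J$ pinned does not depend on $h_J$.
- The new states. The anchor takes one of its candidates, and each other $Q$ takes a member of $\mathcal C(u_Q,1-y_{u_Q})$. By (3), Theorem 3.1(b), and independence, the expected number of choices is at most $\exp(2\rho m)$. These choices determine $X$ and its Kruskal run.
- The selected sides, in at most $2^{m-1}$ ways.
- The levels, in at most $\binom{14k+m-1}{m-1}\le2^{15k}$ ways.

Fix choices that satisfy (i) and (ii) and have the root of $R$ as anchor. Then $g(S_j)=\sum_{Q\in S_j}\pm h_{u_Q}+\text{const}$. Ordered by representatives, these $m-1$ linear forms are triangular with diagonal entries $\pm1$. So (6) holds with probability at most

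$$\phi^{m-1}\prod_j\frac{2^{\ell_j}}{t_j}\le\phi^{m-1}\,2^{23k}\,\tau(X).$$

The factor $\tau(X)$ cancels the denominator of the share. Thus the expected share of $R$ is at most $2^{40k}\exp(2\rho m)\,\phi^{m-1}A(R)$.

There are at most $4^{m-1}$ shapes of rooted plane trees on $m$ vertices. For a given shape and root, summing $\phi^{m-1}A(R)$ from the leaves upward gives at most $\rho^{m-1}$. The expected number of admissible moves is therefore at most

$$N\,2^{40k}\sum_{m=1}^k\exp(2\rho m)(4\rho)^{m-1}\le n\,2^{45k}.\qquad\square$$

### A.5 Theorem 3.4

**PROOF.** Let $r=\lceil\ln(10n/\varepsilon)\rceil$ and $k=\lceil6\chi^2r\rceil$. Stitch first lists the candidates with failure probability $\varepsilon/10$. It gives up if this takes more than $10/\varepsilon$ times the expected bound of Theorem 3.1(c). It then runs Algorithm 2, and gives up if $|\mathcal L|$ ever exceeds $10n^22^{45k}/\varepsilon$. These limits imply the stated bounds on solver calls and operations.

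The first phase fails with probability at most $2\varepsilon/10$. For each $i$, consider stage $i$ run from the true optimum $y^{i-1}$ with the true candidate lists. It can fail in three ways.

- The set $y^{i-1}\oplus y^i$ meets more than $k$ partitions. By Corollary 3.3(a), this has probability at most $\varepsilon/(10n)$.
- The set is nonempty and meets at most $k$ partitions, but it is not listed. By Lemma A.1, this has probability at most $2\varepsilon/(10n)$.
- The list exceeds its limit. By Lemma A.2 and Markov's inequality, this has probability at most $\varepsilon/(10n)$.

With probability at least $1-\varepsilon$, no failure occurs in either phase. Every world examined in stage $i$ lies in $\Omega_i$, and $y^i$ is among them. By induction, stage $i$ ends with $y=y^i$, so the output is $x^*$. □

## B. MATERIAL FOR SHARPNESS

**PROOF OF THEOREM 4.1.** Max-Cut is APX-hard on cubic graphs [2]. So there is a constant $\gamma>0$ such that finding a cut within $\gamma M$ of the maximum, in a cubic graph on $M$ vertices, is NP-hard.

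*A group with two competing states.* Choose a rational $L$ with $1<\phi L<\rho_0$. Let $q$ be the quantile function of $p$, and define

$$U_0(m)=\int_0^mq(t)\,dt+\frac L2\,m(1-m)\qquad(0\le m\le1).$$

This function is continuous because $p$ has finite mean. It is not convex. If it were, $q(t)-Lt$ would be nondecreasing, so the distribution function of $p$ would be $(1/L)$-Lipschitz, contradicting $\phi L>1$.

At a point where $U_0$ exceeds its convex envelope, the envelope is a chord of the graph of $U_0$. Hence there are $\mu$ and $\nu$ such that $U(m)=U_0(m)+\mu m-\nu$ is nonnegative and has at least two zeros. Let $c-d$ and $c+d$ be its smallest and largest zeros, so $d>0$. Let $\bar m$ denote the point of $[c-d,c+d]$ nearest to $m$.

Put $\kappa=\gamma d^2/3$. Choose a rational $\lambda>0$ so small that $\phi(L+3\lambda)\le\rho_0$, and that $U(m)\ge3\lambda$ whenever $|m-\bar m|\ge\kappa$. Then

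$$U(m)-3\lambda|m-\bar m|\ge-3\lambda\kappa\quad\text{for all }m\in[0,1].\tag{7}$$

*The instance.* Given a cubic graph, replace each vertex by a group of $K$ atoms, where $K$ is a large constant. Thus $n=KM$. Let `same` hold for all ordered pairs of distinct members of a group. For each edge $ab$, oriented arbitrarily, let `rival` hold for all pairs from group $a$ to group $b$. Give the two rules the weights $L/(2K)$ and $\lambda/K$, and put $\mu_0=\mu-3\lambda c$. Every atom has at most $4K$ neighbors and has $\delta_u\le L+3\lambda$. This proves (a).

*Its cost.* Let $m_a$ be the fraction of true atoms in group $a$, and define

$$\Phi(m)=\sum_aU(m_a)+\lambda\sum_{ab}(m_a-c)(m_b-c).$$

Let $q_a$ be the empirical quantile function of the values $h_v-\mu_0$ in group $a$, and let $\Delta=\sum_a\int_0^1|q_a-q|$. The $Km_a$ smallest values in group $a$ sum to $K\int_0^{m_a}q_a$. So there is a constant $C$ such that every world satisfies

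$$\mathrm{cost}(x)/K\ge\Phi(m)-\Delta+C .$$

Conversely, for every vector $m$ of multiples of $1/K$, some world has $\mathrm{cost}(x)/K\le\Phi(m)+\Delta+C$.

Since $p$ has finite mean, $\mathbf E\int_0^1|q_a-q|\to0$ as $K\to\infty$. By Markov's inequality, $\Delta\le o_K(1)\,M$ with probability at least $0.9$. On this event, uniform continuity of $U$ shows that every world within $\varepsilon_0n$ of the optimum has

$$\Phi(m)\le\min_{[0,1]^M}\Phi+(\varepsilon_0+o_K(1))\,M .$$

Rounding $\mu_0$ to a rational within $1/K$ changes only the $o_K(1)$ term. Choose $K$ and $\varepsilon_0$ so that $\varepsilon_0+o_K(1)\le\lambda d^2\gamma$.

*Decoding a cut.* Replacing each $m_a$ by $\bar m_a$ changes the edge term of $\Phi$ by at most $3\lambda\sum_a|m_a-\bar m_a|$. That term is multilinear. So we can then move the coordinates, one at a time, to points $c+s_ad$ with $s_a=\pm1$ without increasing it. By (7),

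$$\lambda d^2\sum_{ab}s_as_b\le\Phi(m)+3\lambda\kappa M .$$

Since $U(c\pm d)=0$, we also have $\min\Phi\le\lambda d^2\min_{s'}\sum_{ab}s'_as'_b$. Therefore $\sum_{ab}s_as_b$ is within $2\gamma M$ of its minimum. This sum equals the number of edges minus twice the size of the cut defined by $s$, so that cut is within $\gamma M$ of the maximum.

An algorithm as in (b), run on sampled fields, would thus find such a cut with probability at least $0.4$. Repeating it and keeping the best cut gives NP ⊆ BPP. □

## C. EXTENDED RELATED WORK

Cutset conditioning is due to Pearl [16]; its cost is exponential in the number of conditioned atoms. Jung, Kohli, and Shah [10] show that re-solving random regions approximates MAP on graphs of polynomial growth. Lang, Sontag, and Vijayaraghavan [12] show that a linear programming relaxation recovers the blocks of a ferromagnetic Potts instance that satisfy a stability condition. Zintchenko, Hastings, and Troyer [21] assemble ground states of lattice spin glasses from local patches, and support polynomial typical running time by physical arguments and experiments. The condition $\rho<1$ is a zero-temperature analogue of Dobrushin's condition [4], imposed on the cut alone. Sharp computational thresholds for approximate counting go back to Weitz [20] and Sly [19].

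Several of our tools have known sources. The bounded-density model, and the technique of revealing a few random coefficients last, follow Beier and Vöcking [3]. Condition (2) is a form of dead-end elimination [8], and Algorithm 1 is a randomized relative of Lawler's branching method [13]. The vector $z$ in Appendix A.2 is Owen's formula for the Shapley value [15]. Steps 2 and 4 there are a flow version of the tiling of a zonotope by parallelepipeds [18]. The moment calculation in Appendix A.3 follows the tree-graph method of Aizenman and Newman [1]. Kruskal's algorithm with exponential times is Karger's contraction process [11]. Reductions from Max-Cut through gadgets with two phases appear in [19], and with mean-field gadgets in [5].

## D. REFERENCES

[1] M. Aizenman and C. M. Newman. Tree graph inequalities and critical behavior in percolation models. *J. Stat. Phys.*, 36, 1984.

[2] P. Alimonti and V. Kann. Some APX-completeness results for cubic graphs. *Theoret. Comput. Sci.*, 237, 2000.

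[3] R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.*, 35, 2006.

[4] R. L. Dobrushin. The description of a random field by means of conditional probabilities and conditions of its regularity. *Theory Probab. Appl.*, 13, 1968.

[5] A. Galanis, A. Kalavasis, and A. V. Kandiros. On sampling from Ising models with spectral constraints. In *APPROX/RANDOM*, 2024.

[6] D. Gale. A theorem on flows in networks. *Pacific J. Math.*, 7, 1957.

[7] D. Gamarnik, D. A. Goldberg, and T. Weber. Correlation decay in random decision networks. *Math. Oper. Res.*, 39, 2014. arXiv:0912.0338.

[8] R. F. Goldstein. Efficient rotamer elimination applied to protein side-chains and related spin glasses. *Biophys. J.*, 66, 1994.

[9] T. Helmuth, H. Lee, W. Perkins, M. Ravichandran, and Q. Wu. Approximation algorithms for the random-field Ising model. arXiv:2108.11889, 2021.

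[10] K. Jung, P. Kohli, and D. Shah. Local rules for global MAP: When do they work? In *NIPS*, 2009.

[11] D. R. Karger. Global min-cuts in RNC, and other ramifications of a simple min-cut algorithm. In *SODA*, 1993.

[12] H. Lang, D. Sontag, and A. Vijayaraghavan. Block stability for MAP inference. In *AISTATS*, 2019.

[13] E. L. Lawler. A procedure for computing the K best solutions to discrete optimization problems and its application to the shortest path problem. *Management Sci.*, 18, 1972.

[14] F. Niu, C. Ré, A. Doan, and J. Shavlik. Tuffy: Scaling up statistical inference in Markov Logic Networks using an RDBMS. *PVLDB*, 4(6), 2011. arXiv:1104.3216.

[15] G. Owen. Multilinear extensions of games. *Management Sci.*, 18, 1972.

[16] J. Pearl. *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann, 1988.

[17] M. Richardson and P. Domingos. Markov logic networks. *Machine Learning*, 62, 2006.

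[18] G. C. Shephard. Combinatorial properties of associated zonotopes. *Canad. J. Math.*, 26, 1974.

[19] A. Sly. Computational transition at the uniqueness threshold. In *FOCS*, 2010.

[20] D. Weitz. Counting independent sets up to the tree threshold. In *STOC*, 2006.

[21] I. Zintchenko, M. B. Hastings, and M. Troyer. From local to global ground states in Ising spin glasses. arXiv:1408.1901, 2014.
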